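# Risk estimation for extremal tree models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extremal tree model describes the joint tail of $d$ variables through $d-1$ bivariate distributions. Its graph can be learned non-parametrically, but the assessment of compound risks has relied on parametric models for the edges. We show that such models are not needed. A single rank-based estimator approximates the limiting probabilities of all monotone failure events simultaneously, with small relative error. For events that are $1/p$ times rarer than a marginal extreme, it needs of order $d\log(d/p)$ exceedances per variable, up to logarithmic factors, whereas counting methods need $1/p$. On trees of polynomial growth, a power of $\log(d/p)$ suffices. The edge distributions may be discrete or singular and may charge sub-faces, and a polynomial bound remains true when the tree cannot be identified. We prove that the rate in dimension, rarity and sample size is minimax optimal up to logarithms. The results rest on a new stability inequality for extremal tree models.

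## 1 Introduction

Multivariate extreme value theory is used to estimate the probability of events that have not been observed, such as simultaneous floods throughout a river basin or the collapse of a network. The classical method uses homogeneity to pull the failure set towards the origin and then counts the observations in it (de Haan and Sinha, 1999; Drees and de Haan, 2015). This extrapolates in the magnitude of an event. In high dimensions an event can also be rare because of the combination of variables it involves. If it is $1/p$ times rarer than a marginal extreme, and $k$ exceedances per variable are used, the rescaled set contains about $kp$ observations. Since $p$ can be exponentially small in the dimension $d$, the set is often empty.

Extremal graphical models (Engelke and Hitz, 2020) and the related tail trees (Segers, 2020) assemble the joint tail from low-dimensional pieces. Engelke and Volgushev (2022) showed that an extremal tree can be recovered without densities or parametric assumptions. For risk assessment they suggest a second step in which a model is chosen for each edge, and they use the Hüsler–Reiss family. Hu, Peng and Segers (2022) estimate flood probabilities from trees with parametric edges and give asymptotic theory in fixed dimension. Mourahib, Engelke and Segers (2026) fit mixture Hüsler–Reiss forests and find that the choice of edge family substantially changes the probabilities of local failures. The high-dimensional theory of Engelke, Lalancette and Volgushev (2021) concerns the extremal variogram and the graph.

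Outside graphical modelling, the concentration bounds of Goix et al. (2015) and Clémençon et al. (2023) control absolute errors, so they are uninformative for very small $p$. De Valk (2016) estimates very small probabilities on a logarithmic scale in fixed dimension, and Kiriliouk and Zhou (2022) use max-linear approximations. We know of no non-parametric relative error guarantee for compound extremes with $kp\ll1$.

In this paper we give such a guarantee for extremal tree models. Let $R$ be the limiting probability of a failure event relative to that of a marginal exceedance. We construct an estimator $\hat R$ from the empirical distributions of log-rank increments along the edges. Up to logarithmic factors, it satisfies

$$
\Big|\sqrt{\log(d^2/\hat R)}-\sqrt{\log(d^2/R)}\Big|\lesssim \sqrt d\,\big(k^{-1/2}+\text{bias}\big)
$$

with high probability, simultaneously for all monotone failure events. The bias involves bivariate margins only. Apart from the tree structure, the only condition on the limit is a lower bound on the extremal correlations of neighbouring nodes. The analogous statement is false for general multivariate Pareto distributions and for ordinary Markov trees.

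For discrete variables, it is known that a tree distribution can be learned without recovering its graph (Bresler and Karzand, 2020; Daskalakis and Pan, 2021). For product distributions, Guo et al. (2021) use monotonicity to obtain absolute error bounds without smoothness. Our entropy argument adapts the proof of Chang's inequality by Impagliazzo, Moore and Russell (2014). The additional difficulty here is that an extremal tree is a different product measure under each root, while ranks and pre-asymptotic bias move the support of every factor.

Section 2 introduces failure events and a representation of extremal trees that needs no root. Section 3 states the stability inequality. Section 4 contains the estimator, its error bounds and the lower bound. All proofs are in the Appendix. Throughout, $C$ and $c$ are positive universal constants whose values may change.

## 2 Extremal graphical models

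### 2.1 Multivariate Pareto distributions and failure sets

Let $V=\{1,\dots,d\}$ with $d\ge2$. Let $\mathbf X$ have continuous margins $F_i$, and put $U_i=1-F_i(X_i)$. We assume that $\mathbf X$ is in the domain of attraction of a multivariate Pareto vector $\mathbf Y$ on $\mathcal L=\{\mathbf y\ge\mathbf 0:\|\mathbf y\|_\infty>1\}$. That is, the law of $q/\mathbf U$ given $\min_iU_i<q$ converges to that of $\mathbf Y$ as $q\to0$.

Write $\mathbf Y^m$ for $\mathbf Y$ conditioned on $Y_m>1$. The extremal functions are $\mathbf W^m=\mathbf Y^m/Y^m_m$, and the extremal correlations are $\chi_{ij}=\mathbb E(W^i_j\wedge1)$. We put $|\mathbf y|=\sum_v|y_v|$.

**Definition 1.** The class $\mathcal F$ of loss functions consists of all non-zero $f:[0,\infty)^d\to[0,\infty)$ such that

$$
f(t\mathbf y)=tf(\mathbf y),\qquad 0\le f(\mathbf y+t\mathbf e_v)-f(\mathbf y)\le t
$$

for all $\mathbf y$, all $t\ge0$ and all unit vectors $\mathbf e_v$. The risk coefficient of $f$ is

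$$
R(f)=\sum_{m\in V}\mathbb E\,\frac{f(\mathbf W^m)}{|\mathbf W^m|}. \tag{1}
$$

Let $H$ be the angular measure on the unit simplex. Then $\mathbf W^m/|\mathbf W^m|$ has law $w_mH(\mathrm d\mathbf w)$ (Dombry et al., 2016). Hence $R(f)=\int f\,\mathrm dH$, and regular variation gives

$$
\lim_{q\to0}q^{-1}\,\mathbb P\{f(q/\mathbf U)>1\}=R(f). \tag{2}
$$

Since $f(\mathbf y)\le|\mathbf y|$, we have $R(f)\le d$.

The class $\mathcal F$ contains order statistics and weighted sums with weights in $[0,1]$. It also covers every monotone event determined by the values above the threshold. Call a non-empty Borel set $\mathcal A\subset\mathcal L$ a *failure set* if it is increasing and if $\mathbf y\in\mathcal A$ is equivalent to $\mathbf y\vee\mathbf 1\in\mathcal A$.

**Proposition 1.** *For every failure set $\mathcal A$ there is $f_{\mathcal A}\in\mathcal F$ with*

$$
R(f_{\mathcal A})=\frac{\mathbb P(\mathbf Y\in\mathcal A)}{\mathbb P(Y_1>1)}=\lim_{q\to0}q^{-1}\mathbb P(q/\mathbf U\in\mathcal A).
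$$

Examples are the events that a given number of sites exceed their individual design levels, that the failed nodes disconnect a network, or that the total excess loss of a portfolio exceeds a reserve.

### 2.2 Extremal tree models

Let $T=(V,E)$ be a tree and let $\mathrm{ph}(vw;T)$ be the set of edges on the path from $v$ to $w$. We use the following characterization (Engelke and Volgushev, 2022, Proposition 1). The vector $\mathbf Y$ is an extremal graphical model on $T$ if and only if, for every $m$,

$$
\mathbf W^m\overset{d}{=}\Big(\prod_{e\in\mathrm{ph}(mv;T)}W_e\Big)_{v\in V}, \tag{3}
$$

where the edges point away from $m$, the $W_e$ are independent, and $W_{(i,j)}\overset d=W^i_j$.

It is convenient to remove the root. On $\overline{\mathbb R}=[-\infty,\infty]$ define

$$
a(x)=\frac{2}{1+\mathrm e^x},\qquad b(x)=2-a(x).
$$

Write $\nu(\phi)=\int\phi\,\mathrm d\nu$. Orient each edge $e=(i,j)$ arbitrarily, and let $A_e\ni i$ and $B_e\ni j$ be the two components of $T$ without $e$.

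Given probability laws $\nu_e$ on $\overline{\mathbb R}$ with $\nu_e(a),\nu_e(b)>0$, put $\bar a_e=a/\nu_e(a)$ and $\bar b_e=b/\nu_e(b)$. For independent $x_e\sim\nu_e$, define

$$
Z_v=\prod_{e:\,v\in A_e}\bar a_e(x_e)\prod_{e:\,v\in B_e}\bar b_e(x_e),\qquad v\in V. \tag{4}
$$

This is a product of generators in the sense of Falk (2019).

For a pair $i\ne j$ and $m\in\{i,j\}$, let $\nu^m_{ij}$ be the law of $\log(Y^m_j/Y^m_i)$. Its variance, when finite, is the extremal variogram $\Gamma^{(m)}_{ij}$. Set $\nu_{ij}=(\nu^i_{ij}+\nu^j_{ij})/2$.

**Proposition 2.** *Every family $(\nu_e)$ as above defines an extremal graphical model on $T$ with $R(f)=\mathbb Ef(\mathbf Z)$. Every extremal graphical model on $T$ arises in this way from its own laws $\nu_{ij}$, $(i,j)\in E$. For all pairs, $\nu_{ij}(a)=\nu_{ij}(b)=1$ and $\nu_{ij}(a\wedge b)=\chi_{ij}$.*

## 3 Stability of failure probabilities

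An estimated edge distribution has errors in both the masses and the locations of its atoms. We measure them by

$$
\mathsf v(\nu,\nu')=\sup_J\big|\sqrt{\nu(J)}-\sqrt{\nu'(J)}\big|,\qquad
\mathsf h(\nu,\nu')^2=\inf\mathbb E\big(|x-x'|^2\wedge1\big).
$$

The supremum is over intervals of $\overline{\mathbb R}$, including single points. The infimum is over couplings of $x\sim\nu$ and $x'\sim\nu'$, and equal infinite values have difference zero.

Both distances are needed. Moving an atom slightly is a large change in $\mathsf v$, while the sampling error of a two-point law is of order $k^{-1/4}$ in $\mathsf h$.

For $\chi_0\in(0,1]$, call $\nu$ *$\chi_0$-admissible* if $\nu(a),\nu(b)\ge1/2$ and $\nu(a\wedge b)\ge\chi_0$. For admissible edge laws, $R(f)\ge f(\mathbf 1)\,\mathbb E\min_vZ_v>0$. We may therefore define

$$
\Psi(f)=\sqrt{\log\{d^2/R(f)\}}.
$$

**Theorem 1.** *Let $\Psi$ and $\Psi'$ belong to two families $(\nu_e)$ and $(\nu_e')$ of $\chi_0$-admissible laws on the same tree.*

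*(i) For all $f\in\mathcal F$,*

$$
|\Psi(f)-\Psi'(f)|\le C\Big\{\chi_0^{-1}\sum_{e\in E}\mathsf h(\nu_e,\nu'_e)^2\Big\}^{1/2}.
$$

*(ii) Suppose that each $\nu_e$ is concentrated on $[-M,M]\cup\{\pm\infty\}$, where $M\ge1$, and that $\mathsf v(\nu_e,\nu_e')\le\delta\le1/2$ for all $e$. Then, for all $f\in\mathcal F$,*

$$
|\Psi(f)-\Psi'(f)|\le C\delta\big\{\chi_0^{-1}dM\log(1/\delta)\big\}^{1/2}.
$$

Thus edge errors add in squares, even when they are systematic and the two models are mutually singular. The reason is homogeneity. Euler's identity distributes the risk over the nodes, and each share is dominated by one of the product measures in (3). Superadditivity of relative entropy then bounds the sum of the squared sensitivities of all edges by $C\Psi(f)^2/\chi_0$.

## 4 Risk estimation for extremal tree models

Throughout this section, $\mathbf X_1,\dots,\mathbf X_n$ are independent copies of $\mathbf X$. The limit $\mathbf Y$ is an extremal graphical model on $T$ with $\chi_e\ge\chi_0>0$ for all $e\in E$. All these objects may depend on $n$.

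### 4.1 Estimation

Let $r_{ti}$ be the rank of $X_{ti}$ in the $i$th margin, the largest value having rank one. Fix $k\le n/2$ and $1\le M\le\log n$. Define $c_M(x)=x$ if $|x|\le M$, and $c_M(x)=\operatorname{sign}(x)\cdot\infty$ otherwise.

For $m\in\{i,j\}$, let $\hat\nu^m_{ij}$ be the empirical distribution of the $k$ values

$$
c_M\{\log(r_{ti}/r_{tj})\},\qquad t\text{ such that } r_{tm}\le k,
$$

and put $\hat\nu_{ij}=(\hat\nu^i_{ij}+\hat\nu^j_{ij})/2$. Inserting these laws in (4) gives an extremal tree model, whose risk coefficients are our estimators $\hat R(f)$. We define $\hat\Psi$ accordingly. The map $c_M$ accommodates mass on sub-faces of $\mathcal L$, and it has no effect on the estimator if $M=\log n$.

To describe the bias, let $\nu^{m,q}_{ij}$ be the law of $\log(U_i/U_j)$ given $U_m<q$. Write $c_M\nu$ for the image of $\nu$ under $c_M$, let $I_M=\{x:||x|-M|\le1\}$, and set

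$$
\beta_{ij}(q,M)=\max_{m\in\{i,j\}}\Big[\inf_\mu\big\{\mathsf v(c_M\nu^{m,q}_{ij},\mu)+\mathsf h(\mu,\nu^m_{ij})\big\}+\nu^{m,q}_{ij}(I_M)^{1/2}\Big],
$$

where $\mu$ ranges over probability laws on $\overline{\mathbb R}$. Let $\bar\beta_{ij}$ be the supremum of $\beta_{ij}(q,M)$ over $k/(2n)\le q\le2k/n$. For $\eta\in(0,1/2)$, put

$$
\lambda=\log(nd/\eta),\qquad \varepsilon=\Big(\max_{e\in E}\bar\beta_e+\sqrt{\lambda/k}\Big)\log n .
$$

**Theorem 2.** *If $\varepsilon\le c\chi_0$, then with probability at least $1-\eta$,*

$$
\sup_{f\in\mathcal F}|\hat\Psi(f)-\Psi(f)|\le\rho_n:=C\varepsilon\sqrt{d/\chi_0}. \tag{5}
$$

*In particular, simultaneously for all $f\in\mathcal F$,*

$$
\Big|\log\frac{\hat R(f)}{R(f)}\Big|\le2\rho_n\sqrt{\log\frac{d^2}{R(f)}}+\rho_n^2. \tag{6}
$$

Suppose that $\chi_0$ is fixed and the bias does not dominate. Up to logarithmic factors in $n$ and $d$, it then takes $k\asymp\alpha^{-2}d\log(d/p)$ exceedances to estimate all failure probabilities with $R\ge p$ to relative error $\alpha$. Even for $p=\mathrm e^{-d}$ this is only quadratic in $d$. Because the bound is uniform, the failure set may be chosen after seeing the data, for instance by optimizing a flood defence under the fitted model.

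**Remark 1.** The domain of attraction condition alone gives

$$
\lim_{M\to\infty}\limsup_{q\to0}\beta_{ij}(q,M)=0,
$$

by a Skorokhod coupling on $\overline{\mathbb R}$.

Conditions (B) and (T) of Engelke and Volgushev (2022) give a polynomial rate. The proof of their Proposition 3 shows that the conditional distribution function of $(U_i,U_j)/q$ converges uniformly at a rate $q^{\kappa_0}$ with $\kappa_0>0$. On the logarithmic scale, cut the square $[1-M/2,M/2-1]^2$ into cells of side about $q^{\kappa_0/4}$, and couple the two laws cell by cell. This yields

$$
\beta_{ij}(q,M)^2=O\big(M^2q^{\kappa_0/2}+\mathrm e^{-(\gamma\wedge1)M/2}\big),
$$

where $\gamma$ is the exponent in (T). One can then take $M=\frac12\log(1/q)$.

### 4.2 Estimation with an unknown tree

Theorem 2 can be combined with any consistent tree estimator. However, exact recovery can be impossible when some neighbours are almost completely dependent. We show that it is not needed.

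Define $\sigma_{ij}=\nu_{ij}(\sqrt{ab})=\mathbb E\sqrt{Z_iZ_j}$. These are the entries of the tail pairwise dependence matrix of Cooley and Thibaud (2019), for margins with tail index two. By (4),

$$
\sigma_{ij}=\prod_{e\in\mathrm{ph}(ij;T)}\sigma_e,\qquad \chi_e\le\sigma_e\le1. \tag{7}
$$

Let $\hat T$ be a minimum spanning tree for the weights $1-\hat\sigma_{ij}$, where

$$
\hat\sigma_{ij}=\frac1k\sum_{m\in\{i,j\}}\ \sum_{t:\,r_{tm}\le k}\frac{\sqrt{r_{ti}r_{tj}}}{r_{ti}+r_{tj}}.
$$

Let $\beta^*$ be an upper bound on the following two quantities:

- $\bar\beta_{ij}$, for all pairs with $\chi_{ij}\ge\chi_0/2$;
- $|\nu^{m,q}_{ij}(\sqrt{ab})-\nu^m_{ij}(\sqrt{ab})|$, for all pairs, $m\in\{i,j\}$ and $k/(2n)\le q\le 2k/n$.

Put $\varepsilon^*=(\beta^*+\sqrt{\lambda/k})\log n$.

**Theorem 3.** *Let $\hat\Psi$ be computed on $\hat T$. If $\varepsilon^*\le c\chi_0$, then the following statements hold with probability at least $1-\eta$.*

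*(i) If $\max_{e\in E}\sigma_e<1-C\varepsilon^*/\chi_0$, then $\hat T=T$ and (5) holds.*

*(ii) Without any such condition, $\sup_{f\in\mathcal F}|\hat\Psi(f)-\Psi(f)|\le C\sqrt{d\varepsilon^*}/\chi_0$.*

The number of exceedances needed in (ii) is still polynomial in $d$ and $\log(1/p)$. We do not claim that the exponent of $\varepsilon^*$ there is optimal.

### 4.3 Estimation in very high dimensions

When extremes decay along the edges, the dimension can be replaced by the size of a neighbourhood. Let $N(s)$ be the largest number of nodes in a ball of radius $s$ in $T$.

**Theorem 4.** *Suppose that $\sigma_e\le\mathrm e^{-2\kappa}$ for all $e\in E$ and some $\kappa\in(0,1]$, and that $\varepsilon\le c\kappa\chi_0$. For $f\in\mathcal F$, put*

$$
\ell=\log\{d^3n/R(f)\},\qquad D=N(2\lceil\ell/\kappa\rceil).
$$

*With probability at least $1-\eta$, the estimator of Section 4.1 satisfies*

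$$
\Big|\frac{\hat R(f)}{R(f)}-1\Big|\le C\varepsilon D^{3/2}\sqrt{\ell/\chi_0}
$$

*simultaneously for all $f$ for which the right-hand side is at most one.*

For a chain with fixed $\kappa$ and $\chi_0$, the bound is of order $\varepsilon\ell^2$. More generally, if $N(s)$ grows polynomially, the number of exceedances needed is a power of $\log(nd/p)$. Both $d$ and $1/p$ may then grow like the exponential of a power of $k$. Theorem 3(i) extends this conclusion to an unknown tree.

### 4.4 Lower bounds

For general trees, (6) cannot be improved beyond logarithms. Fix $\xi,K>0$ and let $T$ be a star. Let $\mathcal P$ be the class of laws of $\mathbf X$ as above, with $\chi_0=1/2$, such that

$$
\beta_e(q,M)\le Kq^\xi\quad\text{for all } e\in E,\ \ q\le\mathrm e^{-6},\ \ \tfrac13\log(1/q)\le M\le\tfrac23\log(1/q).
$$

**Theorem 5.** *Let $d\ge9$ and $1\vee dn^{-2\xi/(2\xi+1)}\le L\le d-1$. There is $c_{\xi,K}>0$ such that every estimator $\tilde R$, even one that knows $T$, satisfies*

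$$
\sup_{\mathcal P}\ \mathbb P\Big\{\sup_{f\in\mathcal F:\,R(f)\ge\mathrm e^{-L}}\Big|\log\frac{\tilde R(f)}{R(f)}\Big|\ge c_{\xi,K}\sqrt{dL}\;n^{-\xi/(2\xi+1)}\Big\}\ge\frac14 .
$$

Take $k\asymp n^{2\xi/(2\xi+1)}$ and $M=\frac12\log(n/k)$. For large $n$, and whenever Theorem 2 applies, (6) matches this lower bound up to a factor $\log^3(nd)$. The match holds jointly in dimension, rarity and sample size.

**Remark 2.** The tree structure and homogeneity are both essential.

First, take any model in which $R(\min_vy_v)$ is much smaller than $p$. Replace each observation, with probability $p$, by a completely dependent vector with the same margins. The risk coefficient rises to at least $p$, while the law of the sample changes by at most $np$ in total variation. Without the tree assumption one therefore needs $n\gtrsim1/p$.

Second, compare $d$ independent uniform variables with the following stationary Markov chain. It stays constant if it starts above $1-p$, and otherwise consists of independent uniform variables on $(0,1-p)$. The probability that all components exceed $1/2$ is $2^{-d}$ in the first case and at least $p$ in the second. The two laws are within $dp$ in total variation. For ordinary Markov trees and $p\gg2^{-d}$, one therefore needs $n\gtrsim1/(dp)$.

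**Remark 3.** The first example also shows that the tree assumption cannot be verified at resolution $p$ when $np\ll1$. Like regular variation, it is an extrapolation principle. Our theorems concern statistical estimation of the limit $R(f)$. They do not bound the speed of convergence in (2), or the cost of numerically evaluating $\hat R(f)$ for a general $f$.

## Appendix

### A.1 Proof of Proposition 1

Let $f(\mathbf y)=\sup\{s>0:\mathbf y/s\in\mathcal A\}$, with $\sup\emptyset=0$. This function is non-zero, increasing, homogeneous and at most $\|\mathbf y\|_\infty$.

Let $\mathbf y'=\mathbf y+t\mathbf e_v$ and $0<s<f(\mathbf y')$, so that $\mathbf y'/s\in\mathcal A$. If $y_v'\le s$, then $(\mathbf y/s)\vee\mathbf 1=(\mathbf y'/s)\vee\mathbf 1$ and $f(\mathbf y)\ge s$. If $y'_v>s$, then $\mathbf y\ge(y_v/y'_v)\mathbf y'$ gives $f(\mathbf y)\ge s(1-t/y_v')\ge s-t$. Hence $f\in\mathcal F$.

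Finally, $\{f>1\}\subset\mathcal A\subset\{f\ge1\}$, and $\{f=1\}$ is a null set of the limit by homogeneity. The claim follows from (2). $\square$

### A.2 Proof of Proposition 2

We have $\mathbb EZ_m=1$. Under $\mathbb P_m=Z_m\mathbb P$ the $x_e$ remain independent, with law $\bar a_e\nu_e$ if $m\in A_e$ and $\bar b_e\nu_e$ otherwise. In $Z_v/Z_m$ all factors off the path from $m$ to $v$ cancel. The remaining factors are $\bar b_e/\bar a_e$ or $\bar a_e/\bar b_e$, according to the direction of the edge.

The image of $|\mathbf Z|\mathbb P$ under $\mathbf Z/|\mathbf Z|$ is an angular measure. Its $m$th extremal function is $\mathbf Z/Z_m$ under $\mathbb P_m$, which has the form (3). By (1),

$$
R(f)=\sum_m\mathbb E\{Z_mf(\mathbf Z)/|\mathbf Z|\}=\mathbb Ef(\mathbf Z),
$$

with the convention $0/0=0$.

For any $\mathbf Y$, the law $\nu_{ij}^m$ is the image of $w_mH(\mathrm d\mathbf w)$ under $x=\log(w_j/w_i)$. Since $2w_i/(w_i+w_j)=a(x)$, we obtain $\nu^i_{ij}=a\nu_{ij}$ and $\nu^j_{ij}=b\nu_{ij}$. This gives the stated integrals. It also shows that the choice $\nu_e=\nu_{ij}$ reproduces the edge variables in (3). $\square$

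### A.3 Preliminaries for the proof of Theorem 1

We may assume that $f$ is smooth in the positive coordinates on each face of $[0,\infty)^d$. Indeed, let $N_v$ be independent with a smooth density supported in $[-1,1]$. For $s>0$, the function

$$
\mathbf y\mapsto\mathrm e^{-s}\,\mathbb Ef(y_1\mathrm e^{sN_1},\dots,y_d\mathrm e^{sN_d})
$$

has this smoothness, belongs to $\mathcal F$, and lies between $\mathrm e^{-2s}f$ and $f$. We can let $s\to0$ at the end.

In this subsection the edge laws need only satisfy

$$
\nu_e(a),\ \nu_e(b)\ge1/6,\qquad \nu_e(a\wedge b)\ge\chi_0/3. \tag{8}
$$

Write $R=R(f)$ and $\Psi=\Psi(f)$, and let $\|\cdot\|$ be the norm of $L^2(\nu_e)$. Conditional expectations given $x_e=x$ are defined for every $x$ by integrating out the other variables. Put

$$
g_e(x)=\mathbb E\{f(\mathbf Z)\mid x_e=x\}/R.
$$

Let $\mathbf Z^\circ$ be (4) without the factor of $e$. Monotonicity and homogeneity give

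$$
(\bar a_e\wedge\bar b_e)f(\mathbf Z^\circ)\le f(\mathbf Z)\le(\bar a_e\vee\bar b_e)f(\mathbf Z^\circ).
$$

The first inequality implies $R\ge\chi_0\mathbb Ef(\mathbf Z^\circ)/6$. Since $\bar a_e,\bar b_e\le12$, the second then yields

$$
\sup_xg_e(x)\le72/\chi_0. \tag{9}
$$

An *allocation* is a family of functions $f_v$ of $\mathbf Z$ with $0\le f_v\le Z_v$ and $\sum_vf_v=f(\mathbf Z)$. We use two of them:

- the Euler allocation $f_v=Z_v\partial_vf(\mathbf Z)$, with $f_v=0$ if $Z_v=0$;
- the proportional allocation $f_v=f(\mathbf Z)Z_v/|\mathbf Z|$.

Given an allocation, put

$$
g_e^A(x)=\frac1R\,\mathbb E\Big(\sum_{v\in A_e}f_v\Bigm| x_e=x\Big),\qquad \pi^A_e=\nu_e(g^A_e),
$$

and define $g_e^B$ and $\pi^B_e$ likewise. Then $g^A_e+g^B_e=g_e$ and $\pi^A_e+\pi^B_e=1$.

**Lemma 1.** *For every allocation,*

$$
\sum_{e\in E}\Big(\|g^A_e-\pi^A_e\bar a_e\|^2+\|g^B_e-\pi^B_e\bar b_e\|^2\Big)\le C\Psi^2/\chi_0 .
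$$

**Proof.** Let $q_v=\mathbb Ef_v/R$, so that $\sum_vq_v=1$. For $q_v>0$, define the probability measure $Q_v=f_v\mathbb P/(q_vR)$. Its density with respect to $\mathbb P_v=Z_v\mathbb P$ is at most $1/(q_vR)$. Hence

$$
\sum_vq_v\mathrm{KL}(Q_v\|\mathbb P_v)\le\sum_vq_v\log\frac1{q_vR}\le\log(d/R)\le\Psi^2.
$$

Since $\mathbb P_v$ is a product measure, $\mathrm{KL}(Q_v\|\mathbb P_v)$ is at least the sum of the divergences between the edge marginals $Q_{v,e}$ and $\mathbb P_{v,e}$.

For all $v\in A_e$, the marginal $\mathbb P_{v,e}$ equals $\bar a_e\nu_e$. Moreover, $\sum_{v\in A_e}q_vQ_{v,e}=g_e^A\nu_e$. Convexity of relative entropy and the inequality $\mathrm{KL}(P\|P')\ge\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$ give

$$
\sum_{v\in A_e}q_v\mathrm{KL}(Q_{v,e}\|\mathbb P_{v,e})\ge\Big\|\sqrt{g_e^A}-\sqrt{\pi_e^A\bar a_e}\Big\|^2 .
$$

The same holds for $B_e$. By (9), the functions under the square roots are at most $72/\chi_0$. Removing the roots therefore costs a factor of at most $288/\chi_0$. $\square$

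Let $u_e=\log(\bar b_e/\bar a_e)$, evaluated at $x_e$, and let $s_e=|\mathbf Z_{A_e}|/|\mathbf Z|$.

**Lemma 2.** *We have*

$$
\frac1R\sum_{e\in E}\mathbb E\{f(\mathbf Z)s_e(1-s_e)(u_e^2\wedge1)\}\le C\Psi^2.
$$

**Proof.** Define a probability measure $Q$ on triples $(v,w,(x_e)_{e\in E})$ by the density

$$
\frac{f(\mathbf Z)Z_vZ_w}{R|\mathbf Z|^2}\le\frac{\sqrt{Z_vZ_w}}R
$$

with respect to counting measure times $\mathbb P$. Let $S=\sum_{e\in\mathrm{ph}(vw;T)}\log\cosh(u_e/2)$, which is finite when $Z_vZ_w>0$.

For finite $u_e$, we have $\sqrt{\bar a_e\bar b_e}\cosh(u_e/2)=(\bar a_e+\bar b_e)/2$, and the right-hand side has mean one. Independence gives $\mathbb E_Q\mathrm e^S\le d^2/R$. By Jensen's inequality, $\mathbb E_QS\le\Psi^2$.

The claim follows from $u^2\wedge1\le C\log\cosh(u/2)$ and

$$
s_e(1-s_e)=\sum_{v\in A_e,\,w\in B_e}Z_vZ_w/|\mathbf Z|^2. \qquad\square
$$

### A.4 Proof of Theorem 1(i)

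Take couplings $(x_e,x'_e)$, independent across edges, and put $\delta_e^2=\mathbb E(|x_e-x_e'|^2\wedge1)$.

*Small displacements.* Let $D_e=x_e'-x_e$ if $|x_e'-x_e|\le1$, and $D_e=0$ otherwise. For $t\in[0,1]$, consider the model generated by $x_e+tD_e$. The functions $\log a$ and $\log b$ are 1-Lipschitz, so (8) holds for every $t$. The set of zero coordinates of $\mathbf Z$ does not depend on $t$.

The logarithmic derivative in $t$ of the normalized factor $\bar a_e$ is

$$
\psi_e^A=D_e(\log a)'(x_e+tD_e)-\mathbb E\{\bar a_eD_e(\log a)'(x_e+tD_e)\}.
$$

It is bounded, and it satisfies $\mathbb E(\bar a_e\psi^A_e)=0$ and $\mathbb E(\psi_e^A)^2\le C\delta_e^2$. The same holds for $\psi^B_e$, defined from $\bar b_e$. With the Euler allocation, the chain rule gives

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\log R&=\sum_e\mathbb E\big(g_e^A\psi^A_e+g^B_e\psi^B_e\big)\\
&=\sum_e\mathbb E\big\{(g_e^A-\pi^A_e\bar a_e)\psi^A_e+(g^B_e-\pi^B_e\bar b_e)\psi^B_e\big\}.
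\end{aligned}
$$

By Lemma 1 and the Cauchy–Schwarz inequality,

$$
|\mathrm d\Psi^2/\mathrm dt|\le C\Psi\Big(\sum_e\delta_e^2/\chi_0\Big)^{1/2}.
$$

Thus $\Psi$ changes by at most $C(\sum_e\delta^2_e/\chi_0)^{1/2}$ between $t=0$ and $t=1$.

*Large displacements.* Now replace the law $\mu_e$ of $x_e+D_e$ by $\nu_e'$, one edge at a time. These laws are within $\delta_e^2$ in total variation, and both satisfy (8). By monotonicity, homogeneity and (9), one replacement multiplies $R$ by at most

$$
\max\Big\{\frac{\mu_e(a)}{\nu_e'(a)},\frac{\mu_e(b)}{\nu'_e(b)}\Big\}\,\nu'_e(g_e)\le(1+12\delta_e^2)(1+72\delta^2_e/\chi_0).
$$

The same bound holds for the reverse replacement. In total $\Psi^2$ changes by at most $C\sum_e\delta_e^2/\chi_0$, and $\Psi$ by at most the square root of this amount. Taking the infimum over couplings completes the proof. $\square$

### A.5 Proof of Theorem 1(ii)

Put $\Delta_e=\nu_e'-\nu_e$ and $\nu_{e,t}=\nu_e+t\Delta_e$ for $t\in[0,1]$. These laws are admissible. All quantities below, including norms, refer to the model at time $t$. For every interval $J$,

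$$
|\Delta_e(J)|\le2\delta\sqrt{\nu_{e,t}(J)}+\delta^2. \tag{10}
$$

Let $\pi^A_e,\pi^B_e$ come from the Euler allocation. Differentiating both the edge laws and their normalizing constants gives

$$
\frac{\mathrm d}{\mathrm dt}\log R=\sum_e\int h_e\,\mathrm d\Delta_e,\qquad h_e=g_e-\pi_e^A\bar a_e-\pi^B_e\bar b_e. \tag{11}
$$

By Lemma 1, $\sum_e\|h_e\|^2\le C\Psi^2/\chi_0$. Since (10) only controls intervals, we first split $h_e$ into pieces with a monotone structure.

*Step 1: decomposition.* Fix $e$. As a function of $x$, the log-ratio $u=u_e(x)$ equals $x$ plus a constant. Let $[u]$ be $u$ rounded to an integer towards zero. The *cells* are the level sets of $x\mapsto[u]$, which are intervals of length at most two, and the two points $\pm\infty$.

Let $\tilde g_e^A,\tilde g^B_e,\tilde\pi^A_e,\tilde\pi^B_e$ come from the proportional allocation. On $\{\mathbf Z^\circ\ne\mathbf 0\}$, put

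$$
s(u)=\frac{|\mathbf Z^\circ_{A_e}|}{|\mathbf Z^\circ_{A_e}|+\mathrm e^u|\mathbf Z^\circ_{B_e}|}.
$$

On the complement $f(\mathbf Z)=0$, so the value of $s$ there is irrelevant. For finite $x$ we have $\tilde g^A_e(x)=\mathbb E\{f(\mathbf Z)s(u)\mid x_e=x\}/R$. Define

$$
\gamma^A_e(x)=\mathbb E\{f(\mathbf Z)s([u])\mid x_e=x\}/R.
$$

For infinite $x$ put $\gamma^A_e=\tilde g_e^A$, and let $\gamma_e^B=g_e-\gamma_e^A$. By homogeneity,

$$
\gamma_e^A(x)/\bar a_e(x)=\mathbb E\{f(\mathbf Z^\circ_{A_e},\mathrm e^u\mathbf Z^\circ_{B_e})\,s([u])\}/R,
$$

which is non-decreasing on each finite cell. Similarly, $\gamma^B_e/\bar b_e$ is non-increasing on each finite cell.

We have $s'=-s(1-s)$, and $s(1-s)$ changes by a factor of at most $\mathrm e$ over a unit interval. Therefore

$$
|s([u])-s(u)|\le\mathrm e\,(|u|\wedge1)\,s(u)\{1-s(u)\}.
$$

Take conditional expectations, square, and bound one factor by (9). Lemma 2 then gives

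$$
\sum_e\|\gamma^A_e-\tilde g^A_e\|^2\le\frac C{\chi_0R}\sum_e\mathbb E\{f(\mathbf Z)s_e(1-s_e)(u_e^2\wedge1)\}\le C\Psi^2/\chi_0. \tag{12}
$$

Now write $h_e=h_{e1}+h_{e2}+h_{e3}$, where

$$
h_{e1}=\gamma_e^A-\tilde\pi^A_e\bar a_e,\qquad h_{e2}=\gamma^B_e-\tilde\pi_e^B\bar b_e,\qquad h_{e3}=(\tilde\pi^B_e-\pi^B_e)(\bar b_e-\bar a_e).
$$

Lemma 1 and (12) show that

$$
\sum_e\|h_{el}\|^2\le C\Psi^2/\chi_0 \tag{13}
$$

for $l=1,2$. The case $l=3$ follows by subtraction from $h_e$.

Each $|h_{el}|$ is at most $C/\chi_0$. On each cell, $h_{el}=wG$, where $G$ is monotone and $w$ is positive and monotone with $\sup w\le\mathrm e^2\inf w$. On finite cells take $w=\bar a_e$, $\bar b_e$ and $1$, respectively. On the two infinite cells take $w=1$.

*Step 2: integration over a cell.* Fix a cell $I$ and let $w^*=\sup_Iw$. The function $\phi=w^*G_+\mathbf 1_I$ satisfies $\phi\le\mathrm e^2|h_{el}|\le\bar\phi:=C/\chi_0$. On $I$,

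$$
wG_+=\int_0^{w^*}\!\!\int_0^\infty\mathbf 1\{w>y,\ G>z\}\,\mathrm dz\,\mathrm dy.
$$

The set in the indicator is an interval contained in $\{G>z\}$. Hence (10) gives

$$
\Big|\int_IwG_+\,\mathrm d\Delta_e\Big|\le2\delta\int_0^{\bar\phi}\sqrt{\nu_{e,t}(\phi>z)}\,\mathrm dz+\delta^2\bar\phi .
$$

The part of the integral over $[0,\delta\bar\phi]$ is at most $\delta\bar\phi$. By the Cauchy–Schwarz inequality, the remainder is at most

$$
\Big(\int_{\delta\bar\phi}^{\bar\phi}\frac{\mathrm dz}z\Big)^{1/2}\Big(\int_0^\infty z\,\nu_{e,t}(\phi>z)\,\mathrm dz\Big)^{1/2}\le\sqrt{\log(1/\delta)}\,\|\phi\|.
$$

Treating $G_-$ in the same way, we find

$$
\Big|\int_Ih_{el}\,\mathrm d\Delta_e\Big|\le C\delta\sqrt{\log(1/\delta)}\,\|h_{el}\mathbf 1_I\|+C\delta^2/\chi_0. \tag{14}
$$

*Step 3: summation.* At most $CM$ cells meet $[-M,M]\cup\{\pm\infty\}$. The others form two intervals, each of $\nu_e$-mass zero and hence of $\nu_e'$-mass at most $\delta^2$. They contribute at most $C\delta^2/\chi_0$ per edge to (11).

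Sum (14) over the relevant cells and over edges, using the Cauchy–Schwarz inequality and (13). With $\vartheta=C\delta\{dM\log(1/\delta)/\chi_0\}^{1/2}$, this yields

$$
|\mathrm d\Psi^2/\mathrm dt|\le\vartheta\Psi+\vartheta^2.
$$

The derivative of $(\Psi^2+\vartheta^2)^{1/2}$ is therefore at most $\vartheta$ in absolute value. It follows that $|\Psi(f)-\Psi'(f)|\le2\vartheta$. $\square$

### A.6 Proof of Theorem 2

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1), applied to intervals. If $\mu_N$ is the empirical distribution of $N$ independent draws from $\mu$ and $\eta'\le1/2$, then with probability at least $1-\eta'$,

$$
\mathsf v(\mu_N,\mu)\le C\sqrt{\log(N/\eta')/N}. \tag{15}
$$

The functions $a$, $b$, $a\wedge b$ and $\sqrt{ab}$ are 1-Lipschitz and take values in $[0,2]$, and their upper level sets are intervals. For each such function $\phi$,

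$$
|\nu(\phi)-\nu'(\phi)|\le4\min\{\mathsf v(\nu,\nu'),\mathsf h(\nu,\nu')\}. \tag{16}
$$

**Lemma 3.** *Let $k\ge C\lambda$ and $\delta_{ij}=\bar\beta_{ij}+\sqrt{\lambda/k}$. With probability at least $1-\eta$, the following holds for all pairs $i\neq j$. There are laws $\tilde\nu_{ij}$ and $\mu_{ij}$, the first concentrated on $[-M,M]\cup\{\pm\infty\}$, such that*

$$
\mathsf h(\hat\nu_{ij},\tilde\nu_{ij})\le C\delta_{ij}\sqrt{\log n},\qquad \mathsf v(\tilde\nu_{ij},\mu_{ij})\le C\delta_{ij},\qquad\mathsf h(\mu_{ij},\nu_{ij})\le C\delta_{ij}.
$$

*Moreover, $|\hat\sigma_{ij}-\sigma_{ij}|\le C\varepsilon^*$.*

**Proof.** We use (15) at most $d^2$ times, each with $\eta'=\eta/d^2$.

Apply it first to each uniform margin and the intervals $[0,U_{ti}]$. This gives $|\sqrt{r_{ti}}-\sqrt{nU_{ti}}|\le C\sqrt\lambda$ for all $t$ and $i$. Consequently,

$$
|\log(nU_{ti}/r_{ti})|^2\wedge1\le C\lambda/r_{ti}. \tag{17}
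$$

It also follows that the $(k+1)$th smallest value $q_m$ among $U_{1m},\dots,U_{nm}$ lies in $[k/(2n),2k/n]$.

Fix $i,j$ and $m\in\{i,j\}$. Put $x_t=\log(U_{ti}/U_{tj})$ and $\hat x_t=\log(r_{ti}/r_{tj})$. Let $\omega^m$ be the empirical distribution of the $x_t$ with $r_{tm}\le k$. Given $q_m$, it is distributed as the empirical distribution of $k$ independent draws from $\nu_{ij}^{m,q_m}$. By (15),

$$
\mathsf v(\omega^m,\nu^{m,q_m}_{ij})\le C\sqrt{\lambda/k}. \tag{18}
$$

The ranks within each margin are distinct, so (17) implies

$$
\frac1k\sum_{t:\,r_{tm}\le k}\big(|\hat x_t-x_t|^2\wedge1\big)\le\frac{C\lambda}k\sum_{r=1}^k\frac1r\le\frac{C\lambda\log n}k. \tag{19}
$$

The bound for $\hat\sigma_{ij}$ follows from (16), (18), (19) and the definition of $\beta^*$.

Applying $c_M$ can increase $|\hat x_t-x_t|\wedge1$ only if $x_t\in I_M$. By (18), $\omega^m(I_M)\le C\delta_{ij}^2$. Thus $\tilde\nu^m=c_M\omega^m$ satisfies $\mathsf h(\hat\nu^m_{ij},\tilde\nu^m)\le C\delta_{ij}\sqrt{\log n}$.

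Since $c_M$ is monotone, it does not increase $\mathsf v$. By (18) and the definition of $\bar\beta_{ij}$, there is a law $\mu^m$ with

$$
\mathsf v(\tilde\nu^m,\mu^m)+\mathsf h(\mu^m,\nu^m_{ij})\le C\delta_{ij}.
$$

Finally, average over $m\in\{i,j\}$. Both $\mathsf h^2$ and $\mathsf v^2$ are jointly convex, so the bounds are preserved. $\square$

If $\varepsilon\le c\chi_0$, then Lemma 3 applies. By (16), the laws $\hat\nu_e,\tilde\nu_e,\mu_e,\nu_e$ are all $\chi_0/2$-admissible for $e\in E$.

Apply Theorem 1(i) to the first two families, Theorem 1(ii) to the middle two, and Theorem 1(i) to the last two. In the middle step take $\delta=C\max_e\delta_e\ge n^{-1/2}$, so that $M\log(1/\delta)\le\log^2n$. Adding the three bounds gives (5). Inequality (6) follows from $\log(\hat R/R)=\Psi^2-\hat\Psi^2$. $\square$

### A.7 Proof of Theorem 3

Work on the event of Lemma 3. Choose $\tau=C\varepsilon^*/\chi_0$ so that $|\hat\sigma_{ij}-\sigma_{ij}|\le\tau\chi_0/2$ for all pairs. Since $\varepsilon^*\le c\chi_0$, we may assume that $\tau$ is below any fixed constant. Call $e\in E$ *long* if $\sigma_e<1-\tau$.

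Let $(h,l)$ be an edge of $\hat T$. If $e\in E$ joins the two components of $\hat T$ without $(h,l)$, then optimality gives $\hat\sigma_{hl}\ge\hat\sigma_e$. Hence

$$
\sigma_{hl}\ge(1-\tau)\sigma_e. \tag{20}
$$

Some $e\in\mathrm{ph}(hl;T)$ has this property. By (7), the product of the coefficients of all other edges on this path is at least $1-\tau$. In particular, the path contains at most one long edge. If all edges are long, then $\hat T=T$, which proves (i).

*The long edges give the correct partitions.* We claim that for each long edge $e=(i,j)$, exactly one edge of $\hat T$ joins $A_e$ and $B_e$. There is at least one. If there were more, $\hat T$ would contain a path $h_1,l_1,\dots,l_2,h_2$ with $h_1\ne h_2$ on one side, say $A_e$, and $l_1,l_2$ on the other.

Let $e^*$ minimize $\sigma$ on $\mathrm{ph}(h_1h_2;T)$. It lies on the path from $i$ to $h_1$ or to $h_2$, say to $h_1$. Removing $(h_1,l_1)$ from $\hat T$ separates $h_1$ from $h_2$. So (20) applies to an edge of $\mathrm{ph}(h_1h_2;T)$ and gives $\sigma_{h_1l_1}\ge(1-\tau)\sigma_{e^*}$. This contradicts $\sigma_{h_1l_1}\le\sigma_{e^*}\sigma_e$.

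Call the unique edge of $\hat T$ between $A_e$ and $B_e$ the *partner* of $e$. It induces the same partition of $V$ as $e$, and different long edges have different partners. Every other edge $(h,l)$ of $\hat T$ has $\sigma_{hl}\ge(1-\tau)^2$.

*Comparison of the edge laws.* Let $\delta_0$ be the point mass at zero. Since $\sqrt{a(x)b(x)}=1/\cosh(x/2)$, every pair satisfies

$$
\mathsf h(\nu_{vw},\delta_0)^2=\nu_{vw}(x^2\wedge1)\le C(1-\sigma_{vw}). \tag{21}
$$

Let $(h,l)$ be the partner of $e=(i,j)$, with $h\in A_e$. Then $\sigma_{hi}\sigma_{jl}\ge1-\tau$, where a pair of equal nodes has $\sigma=1$ and law $\delta_0$. By (3), $\nu^h_{hl}$ is the convolution of $\nu^h_{hi}$, $\nu^i_{ij}$ and $\nu^j_{jl}$. The analogous statement holds for the root $l$. Using $\nu^m_{vw}\le2\nu_{vw}$ and (21), we obtain $\mathsf h(\nu_{hl},\nu_e)^2\le C\tau$.

Representation (3) also gives $\chi_{hl}\ge\chi_{hi}\chi_e\chi_{jl}$. By (16) and (21), $\chi_{vw}\ge1-C\sqrt{1-\sigma_{vw}}$ for every pair. Hence all edges of $\hat T$ have $\chi_{hl}\ge\chi_0/2$.

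*Conclusion.* Consider the model on $T$ with law $\nu_e$ on long edges and $\delta_0$ elsewhere. An edge with law $\delta_0$ contributes the factor one to (4). This model therefore equals the model on $\hat T$ with law $\nu_e$ on the partner of each long $e$ and $\delta_0$ elsewhere.

By Theorem 1(i), its function $\Psi$ is within $C\sqrt{d\tau/\chi_0}$ of that of the true model. It is equally close to that of the model $(\hat T,(\nu_{hl}))$. The three steps at the end of Section A.6 show that the latter is within $C\varepsilon^*\sqrt{d/\chi_0}$ of $\hat\Psi$. Adding these bounds proves (ii). $\square$

### A.8 Proof of Theorem 4

Work on the event of Lemma 3. Write $p=R(f)$, $z=\mathrm e^{-\ell}=p/(d^3n)$ and $s=\lceil\ell/\kappa\rceil$. Let $\mathcal B_v$ be the ball of radius $s$ around $v$. For $S\subset V$, put $f_S(\mathbf y)=f(\mathbf y\mathbf 1_S)$. Define

$$
\tilde f=\sum_{v\in V}f_{\mathcal B_v}-\sum_{(i,j)\in E}f_{\mathcal B_i\cap\mathcal B_j},\qquad \zeta(\mathbf y)=\sum_{v\in V}\sum_{w\notin\mathcal B_v}\sqrt{y_vy_w}.
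$$

By (16) and $\varepsilon\le c\kappa$, the mean of $\sqrt{\bar a_e\bar b_e}$ is at most $\mathrm e^{-\kappa}$ in both the true and the fitted model. In both, therefore, $\mathbb E\zeta(\mathbf Z)\le d^2z$.

*Localization.* Given $\mathbf y$, let $m$ be the index of a largest coordinate and put $\mathbf y'=\mathbf y\mathbf 1_{\mathcal B_m}$. Then $|\mathbf y-\mathbf y'|\le\zeta(\mathbf y)$.

Root $T$ at $m$, and let $v^-$ be the parent of $v\ne m$. Balls in a tree are connected, so $\mathcal B_m\cap\mathcal B_v\subset\mathcal B_{v^-}$. The term of the node $v$ in $\tilde f(\mathbf y')$ thus cancels that of the edge $(v^-,v)$. This leaves $\tilde f(\mathbf y')=f(\mathbf y')$.

Each $f_S$ is 1-Lipschitz for $|\cdot|$, and $f_{\mathcal B_v}(\mathbf y')=0$ unless $v$ is within distance $2s$ of $m$. Consequently,

$$
|\tilde f-f|\le2d\zeta,\qquad\sum_Sf_S\le2Df+2d\zeta, \tag{22}
$$

where the sum is over the $2d-1$ sets in the definition of $\tilde f$.

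*Local errors.* Each such $S$ is a subtree with between $2$ and $D$ nodes. The edges outside $S$ multiply $\mathbf Z_S$ by a common independent factor of mean one. By homogeneity they do not affect $R(f_S)$ or $\hat R(f_S)$.

If $f_S$ is non-zero, apply the three steps at the end of Section A.6 to the subtree $S$. They give (5), with $d$ replaced by $|S|$ in the definition of $\Psi$, and with the bound $\rho=C\varepsilon\sqrt{D/\chi_0}$. The restriction on $f$ in the theorem lets us assume $\rho\sqrt\ell\le1$.

If $R(f_S)\vee\hat R(f_S)\ge z$, one of the two values of $\Psi$ is at most $\sqrt{2\ell}$. Then $|\log\{\hat R(f_S)/R(f_S)\}|\le4\rho\sqrt\ell$. In all cases, therefore,

$$
|\hat R(f_S)-R(f_S)|\le C\rho\sqrt\ell\,R(f_S)+z.
$$

Sum over $S$ and use (22) to obtain $|\hat R(f)-p|\le C\rho\sqrt\ell\,Dp+Cp/n$. Since $1/n\le\varepsilon$, the result follows. $\square$

### A.9 Proof of Theorem 5

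Label the centre $0$ and the leaves $1,\dots,N$, where $N=d-1$. Put

$$
p_0=\frac L{4N},\qquad q_0=\tfrac12n^{-1/(2\xi+1)},\qquad\delta=c_1n^{-\xi/(2\xi+1)},\qquad c_1=\min(K2^{-\xi},1/20).
$$

The assumptions give $\delta\le\sqrt{p_0}\le1/2$. For $\theta\in\{0,1\}^N$ and $0<u<1/2$, define

$$
p_j(u)=p_0+\theta_j\delta\sqrt{p_0}\,\mathbf 1\{u\le q_0\}\in[p_0,2p_0].
$$

*Construction.* Let $U_0$ be uniform. Given $U_0=u$, draw the leaves independently as follows.

- If $u<1/2$, set $U_j=u$ with probability $1-p_j(u)$. Otherwise draw $U_j$ uniformly from $(1/2,1)$.
- If $u>1/2$, draw $U_j$ from the density that equals $2p_j$ on $(0,1/2)$ and is constant on $(1/2,1)$.

Every $U_j$ is uniform. Let $P_\theta$ be the law of $\mathbf X=\mathbf 1-\mathbf U$, and write $p_j=p_j(0+)$.

Given $U_0<q$, the ratios $U_0/U_j$ converge as $q\to0$ to independent Bernoulli variables with means $1-p_j$. Given $U_j<q\le q_0$, we have $U_0=U_j$ with probability $1-p_j$. Otherwise all other coordinates are asymptotically non-extreme. These probabilities do not depend on the exact value of the conditioning variable.

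Hence $P_\theta$ is attracted by the tree model (3) with Bernoulli edge variables, and $\chi_{0j}=1-p_j\ge1/2$.

*Bias.* For $q$ and $M$ in the range defining $\mathcal P$, we have $M\ge2$ and $\log\{1/(2q)\}>M+1$. For either root $m\in\{0,j\}$, it follows that $\nu^{m,q}_{0j}(I_M)=0$. Moreover, $c_M\nu^{m,q}_{0j}$ has the same two atoms as its limit, with mass $q^{-1}\int_0^qp_j(u)\,\mathrm du$ at infinity in place of $p_j$.

Thus $\beta_{0j}(q,M)=0$ for $q\le q_0$, and $\beta_{0j}(q,M)\le\delta\le Kq^\xi$ otherwise. So $P_\theta\in\mathcal P$.

*Information.* Bound each conditional relative entropy by the chi-square divergence from the case $\theta=\mathbf 0$. For one leaf, this divergence is at most $4\delta^2/3$ if $U_0\le q_0$. It is zero if $q_0<U_0<1/2$, and at most $3q_0\delta^2$ if $U_0>1/2$. Therefore

$$
\mathrm{KL}(P_\theta^{\otimes n}\|P_{\mathbf 0}^{\otimes n})\le3nNq_0\delta^2=\tfrac32c_1^2N. \tag{23}
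$$

*Separation.* For a set $S$ of leaves, let $f^S(\mathbf y)=\min_{v\in S\cup\{0\}}y_v$. Then

$$
R_\theta(f^S)=\prod_{j\in S}(1-p_j)\ge(1-2p_0)^N\ge\mathrm e^{-L}.
$$

By the Varshamov–Gilbert bound, there are vectors $\theta^0=\mathbf 0,\theta^1,\dots,\theta^J$, with $J\ge2^{N/8}$, at pairwise Hamming distance at least $N/8$. Any two of them, $\theta$ and $\theta'$, differ in the same direction on a set $S$ of at least $N/16$ leaves. For this set,

$$
\big|\log R_\theta(f^S)-\log R_{\theta'}(f^S)\big|\ge\frac N{16}\,\delta\sqrt{p_0}=\frac{\delta\sqrt{NL}}{32}.
$$

The bound in (23) is at most $(\log J)/16$. Apply Theorem 2.5 of Tsybakov (2009), with the maximum over $S$ of these differences as the distance. It shows that, under one of the hypotheses, any estimator errs by at least $\delta\sqrt{NL}/64$ with probability at least

$$
\frac{\sqrt J}{1+\sqrt J}\Big(\frac78-\frac1{\sqrt{8\log J}}\Big)\ge\frac14. \qquad\square
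$$
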